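# Multivariate Interpolation Attack on Distributed Gradient Descent and the Arithmetic of the Step Size

Claude

*Autonomous unpublished manuscript*

***Abstract*— An agent running distributed gradient descent evaluates its gradient only along one convergent sequence. We ask which derivatives of its objective at the global optimum can be interpolated from this sequence in dimension $n\ge2$. We consider smooth strongly convex objectives, exact passive observations, and step sizes $at^{-\gamma}$ with $0<\gamma<1$, under an explicit generic condition on the local gradients and Hessians. If $\gamma$ is irrational, the states of the critical agent alone determine all these derivatives, however many of its neighbors are hidden. If $\gamma=p/q$ in lowest terms, some derivative is hidden even from an observer of the whole network. With the neighborhood observed, the Hessian is then determined if and only if $p\ge n$. The first undetermined order is $2p$ in the plane, and is of order $p^{1/(n-1)}$ for almost all instances in fixed dimension. A regularized interpolation algorithm recovers every lower order.**

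## I. Introduction

In distributed gradient descent (DGD) [2], agents keep their objectives private and exchange only their states. These states still carry information. An adversary that hears the whole neighborhood of an agent can compute that agent's gradient at each iterate.

Such disclosure of gradient values is well studied. Yan *et al.* [3] and Lou *et al.* [4] give conditions for recovering the subgradient sequence, and Pasquini *et al.* [5] recover gradients in decentralized learning. El Mrini *et al.* [6] reach distant agents by modeling each gradient as a constant plus noise.

Recovering the objective itself requires interpolation. Gade and Vaidya [7] fit polynomials to observed gradients. Xu *et al.* [1] analyze Lagrange interpolation for $n=1$ with a fully observed neighborhood, and suggest multivariate interpolation for $n\ge2$. However, a passive attacker does not choose the nodes. They form a single sequence, and it is unclear whether they say anything about directions transverse to it. For stochastic gradient descent, the noise explores these directions and reveals the Hessian [8]. DGD has no such noise.

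We therefore ask: *which derivatives of a local objective does one deterministic DGD trajectory determine?* The trajectory turns out to depend on two small quantities, $t^{-\gamma}$ and $t^{\gamma-1}$. For irrational $\gamma$ they behave as independent variables, and the trajectory satisfies no formal equation. For $\gamma=p/q$ they are powers of one variable, and the trajectory follows a formal curve of multiplicity $p$.

Our contributions hold for $0<\gamma<1$, $n\ge2$ and exact observations, under Assumptions 1–3 below.

- With full neighborhood information, we give an algorithm that recovers all derivatives below a certain order $K$. When $K$ is finite, no passive attack determines order $K$ among smooth objectives (Theorem 1).
- We show that $K=\infty$ exactly when $\gamma$ is irrational. For $\gamma=p/q$, we find $K$ exactly when $n=2$ or $p<n$, and up to a factor depending on $n$ for almost all instances (Theorem 2).
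- For irrational $\gamma$, we show that no neighborhood information is needed. An analytic objective and its minimizer are then determined by the agent's own states (Theorem 3).

The view of identifiability as a uniqueness-set property of the data appears in [9]. The mechanism in the irrational case is that of Osgood's map $(s,y)\mapsto(s,sy,sye^y)$, whose components satisfy no formal relation [10]. Divergent solutions of differential equations are used for a related purpose in [11]. Other classical tools are credited where they occur.

Sec. II sets up the problem and expands the trajectory. Secs. III and IV treat full and partial information. Sec. V works out an example, and Sec. VI concludes.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Consider a connected undirected graph with $N\ge2$ agents. The matrix $W=(w_{ij})$ is symmetric and doubly stochastic, with $w_{ij}>0$ exactly when $i=j$ or $j$ belongs to the neighbor set $\mathcal N_i$. Thus $1$ is a simple eigenvalue, and the others lie in $(-1,1)$. From arbitrary initial states in $\mathbb R^n$, the agents run

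$$x_i^{t+1}=\sum_jw_{ij}x_j^t-\alpha_t\nabla f_i(x_i^t),\qquad \alpha_t=at^{-\gamma},\quad t\ge1, \tag{1}$$

where $a>0$ and $0<\gamma<1$. An adversarial agent $m$ follows (1), knows the step sizes, and wants to infer $f_c$ for a critical neighbor $c$.

**Assumption 1.** *Every $f_i$ is $C^\infty$ and has an $L$-Lipschitz gradient.*

**Assumption 2.** *Every $f_i$ is $\zeta$-strongly convex.*

The constants $L$ and $\zeta$ are not known to the attacker. Let $x^*$ minimize $\sum_if_i$. In the analysis we translate so that $x^*=0$; the algorithms do not use $x^*$.

Write $G(x_1,\dots,x_N)=(\nabla f_i(x_i))_i$ and $\mathbf 1x=(x,\dots,x)$. Matrices of size $N$ act blockwise. Let $\Lambda=I-W$, with pseudoinverse $\Lambda^\dagger$, and define

$$H_i=\nabla^2f_i(x^*),\quad \bar H=\frac1N\sum_iH_i,\quad v=-\Lambda^\dagger G(\mathbf 1x^*),\quad b=\frac1N\sum_iH_iv_i .$$

**Assumption 3.** *Both $\{b,\bar Hb,\dots,\bar H^{n-1}b\}$ and $\{v_c-\bar H^{-1}b,\ \bar H^{-2}b,\dots,\bar H^{-n}b\}$ are bases of $\mathbb R^n$.*

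"Almost all instances" refers to Lebesgue measure on the data $(\nabla f_i(x^*),H_i)_i$, where the gradients sum to zero.

**Remark 1.** *If indefinite $H_i$ are allowed, every triple $(\bar H,b,v_c)$ with $\bar H$ symmetric and $v_c\ne0$ arises from such data. Choose $j\ne c$ and a symmetric $S$ with $2Sv_c=Nb$. Set $v_j=-v_c$, $H_c=\bar H+S$ and $H_j=\bar H-S$, with $v_i=0$ and $H_i=\bar H$ for all other agents. The gradients are $-\Lambda v$. Hence a rational function of $(\bar H,b,v_c)$ that is nonzero at one such triple is nonzero for almost all instances. In particular, Assumption 3 holds for almost all instances.*

### B. Expansion of the Trajectory

Let $z_t=1/(t\alpha_t)=t^{\gamma-1}/a$. Given $F\in\mathbb R[[\alpha,z]]$, substitute $\alpha_t,z_t$ and collect equal powers of $t$ to obtain a formal series $[F]=\sum_\nu c_\nu t^{-\nu}$. We write $s_t\sim F$ if

$$s_t=\sum_{\nu<r}c_\nu t^{-\nu}+O(t^{-r})\quad\text{for every }r.$$

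This relation respects products and composition with smooth functions. The shift $t\mapsto t+1$ corresponds to

$$F^+=F\big(\alpha(1+\alpha z)^{-\gamma},\,z(1+\alpha z)^{\gamma-1}\big).$$

If $\gamma$ is irrational, then $[F]=0$ implies $F=0$. Inside formal identities, smooth functions stand for their Taylor series at $0$.

**Lemma 1.** *Under Assumptions 1 and 2, there are $\mathbb R^n$-valued formal series $X(\alpha,z)$ and $V(x,\alpha,u)$, independent of the initial states, such that*

$$x_c^t\sim\alpha X,\qquad (x_c^t-x_c^{t+1})/\alpha_t\sim V(\alpha X,\alpha,\alpha z). \tag{2}$$

*Moreover, $\Gamma(z):=X(0,z)$ equals $v_c+Y(z)$, where $Y$ is the power series solution of*

$$(1-\gamma)z^2Y'=(\bar H-\gamma zI)Y+b. \tag{3}$$

*Proof.* *Step 1: reduction to agent $c$.* Let $u$ stand for $1/t$. We seek $V$ and $\psi(x,\alpha,u)\in(\mathbb R^n)^N$, with $\psi_c=0$, such that (1) preserves the form $\mathbf 1x+\alpha\psi$ and sends $x$ to $x-\alpha V$. This requirement is

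$$\Lambda\psi-\mathbf 1V=-G(\mathbf 1x+\alpha\psi)+\psi-\tilde\psi, \tag{4}$$

where

$$\tilde\psi=(1+u)^{-\gamma}\,\psi\big(x-\alpha V,\ \alpha(1+u)^{-\gamma},\ u/(1+u)\big).$$

The left side of (4) is an invertible linear function of $(\psi,V)$, given $\psi_c=0$. If two pairs agree modulo the ideal $(\alpha,u)^k$, their right sides agree modulo $(\alpha,u)^{k+1}$. Thus (4) has a unique formal solution. Averaging over agents gives $V(x,0,0)=\frac1N\sum_i\nabla f_i(x)$.

*Step 2: the reduced recursion.* We solve $(\alpha X)^+=\alpha X-\alpha V(\alpha X,\alpha,\alpha z)$. After division by $\alpha^2$, it becomes

$$\bar HX=b_0+b_1z+\alpha R(X,\alpha,z)-\alpha^{-1}\big[(1+\alpha z)^{-\gamma}X^+-X\big].$$

Here $b_0,b_1$ are constant, and $R$ is a series in $\alpha$ with coefficients polynomial in $(X,z)$. The last operator sends $\alpha^jz^k$ to a multiple of $\alpha^jz^{k+1}$. Hence $X$ is determined degree by degree. Put $\mathbf X=\mathbf 1X+\psi(\alpha X,\alpha,\alpha z)$. Then $\alpha\mathbf X$ solves (1) formally:

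$$(1+\alpha z)^{-\gamma}\mathbf X^+=W\mathbf X-G(\alpha\mathbf X). \tag{5}$$

*Step 3: comparison with the iterates.* Truncate $[\alpha\mathbf X]$ to exponents $\nu<r$. The resulting sequence satisfies (1) up to $O(t^{-r})$. Its difference $e^t$ from the true iterates obeys

$$e^{t+1}=(W-\alpha_tB_t)e^t+O(t^{-r}),$$

with $B_t$ symmetric and $\zeta I\preceq B_t\preceq LI$. For large $t$, we have $\|W-\alpha_tB_t\|\le1-\zeta\alpha_t$. Since $t\alpha_t\to\infty$, induction gives $e^t=O(t^{\gamma-r})$. As $r$ is arbitrary, (2) follows.

*Step 4: the leading term.* At $\alpha=0$, (5) reads $\Lambda\mathbf X=-G(0)$. Thus $\mathbf X(0,z)=v+\mathbf 1Y(z)$ for some $Y$. Taking the coefficient of $\alpha$ in (5) and averaging over agents gives

$$-\gamma zY-(1-\gamma)z^2Y'=-b-\bar HY,$$

which is (3). □

Solving (3) gives

$$Y(z)=-E(z\bar H^{-1})\bar H^{-1}b,\qquad E(z)=\sum_{k\ge0}z^k\prod_{j=0}^{k-1}\big(\gamma+(1-\gamma)j\big). \tag{6}$$

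The series $E$ has radius of convergence zero. Write $\Gamma=\sum_k\Gamma_kz^k$. The second part of Assumption 3 says that $\Gamma_0,\dots,\Gamma_{n-1}$ form a basis. The first part says that the eigenvalues $h_i$ of $\bar H$ are distinct, and that the coordinates $b_i$ of $b$ in an eigenbasis are nonzero.

### C. Algebraic Independence

The next lemma is of Ostrowski–Kolchin type [12]. We include a direct proof.

**Lemma 2.** *Let $h_1,\dots,h_n>0$ be distinct and let $b_1,\dots,b_n\ne0$. The derivation*

$$\theta=(1-\gamma)z^2\partial_z+\sum_i\big((h_i-\gamma z)y_i+b_i\big)\partial_{y_i}$$

*preserves no nonzero proper ideal of $\mathbb R(z)[y_1,\dots,y_n]$. Consequently, under Assumption 3, the components of $\Gamma$ are algebraically independent over $\mathbb R(z)$.*

*Proof.* Suppose such an ideal exists. Choose in it a nonzero $P=\sum_\kappa c_\kappa(z)y^\kappa$ whose leading monomial $y^\mu$ is least in graded lexicographic order. Normalize $c_\mu=1$, and note that $d=|\mu|\ge1$. The leading term cancels in $\theta P-(\langle h,\mu\rangle-\gamma dz)P$, so this element of the ideal is zero.

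For $|\kappa|=d$, this gives

$$(1-\gamma)z^2c_\kappa'=\langle h,\mu-\kappa\rangle c_\kappa.$$

The logarithmic derivative of a rational function has no double pole. Hence $c_\kappa=0$ unless $\langle h,\kappa\rangle=\langle h,\mu\rangle$.

Now choose $i$ with $\mu_i\ge1$ and put $\kappa=\mu-e_i$. Since the $h_j$ are distinct, $c_{\kappa+e_j}=0$ for $j\ne i$. The coefficient of $y^\kappa$ therefore gives

$$(1-\gamma)z^2c_\kappa'=(h_i-\gamma z)c_\kappa-\mu_ib_i .$$

The only Laurent series solving this equation is $(\mu_ib_i/h_i)E(z/h_i)$. It diverges, so it is not rational, a contradiction.

By (3), the polynomials vanishing at $Y(z)$ form a proper $\theta$-invariant ideal, which must be zero. Finally, $\Gamma$ differs from $Y$ by a constant. □

## III. Attack with Full Information on $\mathcal N_c$

In this section, agent $m$ sees the states of $c$ and all its neighbors, and knows the weights $w_{cj}$.

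### A. Algorithm Design

As in [1], the attacker computes

$$y^t=\Big(\sum_jw_{cj}x_j^t-x_c^{t+1}\Big)\Big/\alpha_t=\nabla f_c(x_c^t). \tag{7}$$

Given nodes $\xi^t$, values $y^t$ and a degree $D$, let $P_T$ minimize

$$\frac1T\sum_{t=T+1}^{2T}\|P(\xi^t)-y^t\|^2+\alpha_T^{2D+2}\|P\|^2 \tag{8}$$

over a specified space of polynomial maps of degree at most $D$. Here $\|P\|$ is the Euclidean norm of the coefficients.

> **Algorithm 1: Regularized Interpolation Attack**
> 1. Follow (1), and record $\xi^t=x_c^t$ and $y^t$ from (7).
> 2. Minimize (8) over polynomial gradient fields of degree at most $D$.
>
> **Output:** $P_T$.

### B. Performance Analysis

The following lemma also serves Sec. IV. Let $\mathcal P$ be either the space of all $\mathbb R^n$-valued formal series in $\xi$, or the space of formal gradients.

**Lemma 3.** *Suppose $\xi^t\sim\alpha\Xi(\alpha,z)$ and $y^t\sim F(\alpha\Xi)$, with $F\in\mathcal P$. Let $\tau$ be a Taylor coefficient that vanishes on every $Q\in\mathcal P$ with $[Q(\alpha\Xi)]=0$. For every $r$ and all sufficiently large $D$, the minimizer of (8) in $\mathcal P$ has bounded coefficients as $T\to\infty$, and*

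$$\tau(P_T)=\tau(F)+O(T^{-r}).$$

*Proof.* Write $[Q(\alpha\Xi)]=\sum_\nu c_\nu(Q)t^{-\nu}$. Each component of $c_\nu$ is a finite linear combination of Taylor coefficients of $Q$, and $\mathcal P$ is the algebraic dual of the space of such combinations. If $\tau$ were outside the span of these components, some $Q\in\mathcal P$ would annihilate all of them but not $\tau$. Hence $\tau$ is a linear combination of those with $\nu\le\nu_0$, for some $\nu_0$ independent of $D$. This is a linear form of Chevalley's lemma [13].

The degree-$D$ truncation $F_D$ satisfies $F_D(\xi^t)-y^t=O(\alpha_t^{D+1})$. Compare the values of (8) at $P_T$ and $F_D$. It follows that $R=P_T-F_D$ has bounded coefficients, and that the root mean square of $R(\xi^t)$ over $T<t\le2T$ is $O(\alpha_T^{D+1})$. Also, uniformly over such polynomials,

$$R(\xi^t)=\sum_{\nu<(D+1)\gamma}c_\nu(R)t^{-\nu}+O(\alpha_t^{D+1}).$$

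The finitely many functions $s^{-\nu}$ are linearly independent on $[1,2]$. Their normalized Gram matrix on the grid $s=t/T$ therefore converges to a positive definite matrix. Thus $c_\nu(R)=O(T^{\nu-(D+1)\gamma})$. Take $D$ so large that $(D+1)\gamma>\nu_0+r$ and $\tau(F_D)=\tau(F)$. □

The *order* of a nonzero formal series is the least degree that occurs in it. The formal equations of the trajectory form the prime ideal

$$\mathfrak p=\{F\in\mathbb R[[x]]:\ [F(\alpha X)]=0\}.$$

Let $K$ be the least order of a nonzero $\varphi\in\mathbb R[[x]]$ that has $\varphi(0)=0$ and all first partial derivatives in $\mathfrak p$. Set $K=\infty$ if there is none. Always $K\ge2$.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(a) For $1\le k<K$, every $r$, and all sufficiently large $D$, Algorithm 1 satisfies*

$$\nabla^{k-1}P_T(x^*)=\nabla^kf_c(x^*)+O(T^{-r}).$$

*In particular, $\nabla^{k-1}P_T(x_c^T)\to\nabla^kf_c(x^*)$.*

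*(b) If $K<\infty$, there is a smooth $\tilde f_c$, arbitrarily close to $f_c$ in $C^2$, with $\nabla^K\tilde f_c(x^*)\ne\nabla^Kf_c(x^*)$. Replacing $f_c$ by $\tilde f_c$ changes neither $x^*$ nor any state of any agent.*

*Proof.* Part (a) is Lemma 3 with $\Xi=X$ and $F=\nabla f_c$, together with $x_c^T\to x^*$.

For (b), take $\varphi$ of order $K$ as in the definition. By Borel's lemma, it is the Taylor series of a smooth function $\varphi_0$. The vectors $\epsilon_t=\nabla\varphi_0(x_c^t)$ decay faster than every power of $t$.

Choose a linear form $\ell$ with $\ell(\Gamma_0)=1$. Lemma 1 gives

$$\ell(x_c^t)=\alpha_t(1+o(1)),\qquad \ell(x_c^t)-\ell(x_c^{t+1})=\frac{\gamma\alpha_t}{t}(1+o(1)).$$

Hence, for $t\ge t_0$, the closed balls of radius $t^{-3}$ about $x_c^t$ are disjoint and avoid $0$. Let $\chi$ be a smooth function supported in the unit ball and equal to $1$ near $0$. Put

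$$\varphi_1(x)=\varphi_0(x)-\sum_{t\ge t_0}\langle\epsilon_t,x-x_c^t\rangle\,\chi\big(t^3(x-x_c^t)\big).$$

The sum converges in every $C^k$ norm, and each term vanishes near $0$. So $\varphi_1$ is smooth, has Taylor series $\varphi$, and has zero gradient at $0$ and at every $x_c^t$ with $t\ge t_0$.

The iterates accumulate only at $0$. We can thus choose a smooth cutoff $\chi_0$ that equals $1$ near $0$, is locally constant near every iterate, and vanishes near each nonzero $x_c^t$ with $t<t_0$. For small $\varepsilon\ne0$, set $\tilde f_c=f_c+\varepsilon\chi_0\varphi_1$. This function satisfies Assumptions 1 and 2 with slightly changed constants. Its gradient agrees with that of $f_c$ at $0$ and at every $x_c^t$, so the run of (1) is unchanged. □

We now compute $K$.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $n\ge2$. If $\gamma$ is irrational, then $K=\infty$. If $\gamma=p/q$ in lowest terms, then:*

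1. *$K\le2(n-1)p^{1/(n-1)}$.*
2. *$K=2$, so that the Hessian is undetermined, if and only if $p<n$.*
3. *$K=2p$ when $n=2$.*
4. *$K>\frac12p^{1/(n-1)}$ for almost all instances.*

The last item needs a zero estimate. Its resultant step is classical in transcendence theory; see [14].

**Lemma 4.** *Fix $d\ge0$. For almost all instances, every nonzero homogeneous polynomial $F$ of degree $d$ satisfies*

$$\operatorname{ord}_zF(\Gamma(z))<(2d+1)^{n-1}.$$

*Proof.* *Step 1: two variables.* Let $P(z,y)\ne0$ have degree at most $e$ in $z$ and at most $d$ in $y$. We claim that

$$\operatorname{ord}_zP(z,E(z))\le2de+d+e. \tag{9}$$

Use $\theta$ from Lemma 2 with $n=1$, $h_1=1$ and $b_1=-1$. Let $Q$ be an irreducible factor of $P$, with degrees $e'$ in $z$ and $d'\ge1$ in $y$. By Lemma 2, $Q$ and $\theta Q$ are coprime over $\mathbb R(z)$.

Their resultant in $y$ is therefore a nonzero polynomial in $z$. It has degree at most $d'(2e'+1)$ and lies in the ideal $(Q,\theta Q)$ of $\mathbb R[z,y]$. After substituting $y=E(z)$, the operator $\theta$ acts as $(1-\gamma)z^2\,d/dz$ and does not lower the order. Hence $\operatorname{ord}_zQ(z,E(z))\le d'(2e'+1)$. Factors free of $y$ contribute at most their degree. Summing over factors proves (9).

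*Step 2: separation of scales.* Suppose finitely many series $s_j(z)$ are linearly independent modulo $z^M$. We claim that, for small $\varepsilon>0$, the series $s_j(\varepsilon z)E(z)^k$ with $0\le k\le d$ are independent modulo $z^{(2d+1)M}$.

After a change of basis, $s_j=z^{o_j}+\cdots$ with distinct orders $o_j<M$. Then $\varepsilon^{-o_j}s_j(\varepsilon z)\to z^{o_j}$ coefficientwise. The limiting family $z^{o_j}E^k$ has the claimed independence by (9), and independence is an open condition.

Start from the family $\{1\}$ with $M=1$ and apply this step $n-1$ times. We obtain $h_1,\dots,h_{n-1}>0$ for which the products $\prod_iE(z/h_i)^{k_i}$, $0\le k_i\le d$, are independent modulo $z^{(2d+1)^{n-1}}$.

*Step 3: genericity.* Take $\bar H=\operatorname{diag}(h_1,\dots,h_{n-1},1)$, $v_c=e_n$ and $b=-\bar H(1,\dots,1,0)^\top$. By (6),

$$\Gamma=\big(E(z/h_1),\dots,E(z/h_{n-1}),1\big),$$

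so the conclusion holds for this triple. The conclusion is the nonvanishing of some minor whose entries are rational in $(\bar H,b,v_c)$. Remark 1 completes the proof. □

*Proof of Theorem 2.* Let $\delta$ be the least order of a nonzero element of $\mathfrak p$, with $\delta=\infty$ if $\mathfrak p=0$. A series of order $K$ has a partial derivative of order $K-1$. Also, the partial derivatives of $F^2$ lie in $\mathfrak p$ whenever $F$ does. Therefore

$$\delta+1\le K\le2\delta. \tag{10}$$

*A necessary condition.* Let $F\in\mathfrak p$ have lowest homogeneous part $F_d$. Then

$$F(\alpha X)=\alpha^dF_d(\Gamma(z))+\alpha^{d+1}(\cdots). \tag{11}$$

For irrational $\gamma$, this forces $F_d(\Gamma)=0$, contrary to Lemma 2. Hence $\mathfrak p=0$ and $K=\infty$.

Now let $\gamma=p/q$. Suppose $\alpha^dz^k$ and $\alpha^jz^{k'}$, with $j>d$, give the same power of $t$. Then $(j-d)p=(k-k')(q-p)$. As $p$ and $q-p$ are coprime, $k\ge p$. So the terms $\alpha^dz^k$ with $k<p$ cannot cancel in (11), and

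$$F_d(\Gamma(z))\equiv0\pmod{z^p}. \tag{12}$$

*Existence of equations.* We use a standard bound for one-dimensional local rings [15]. Put $s=t^{-1/q}$, and let $M_d\subset\mathbb R[[s]]$ be the image under $F\mapsto[F(\alpha X)]$ of the series of order at least $d$.

With $\ell(\Gamma_0)=1$, the series $\eta=[\ell(\alpha X)]$ has order $p$ in $s$. Hence $\mathbb R[[s]]$ is free of rank $p$ over the principal ideal domain $\mathbb R[[\eta]]$, and its submodule $M_d$ is free of rank at most $p$. Since $\eta M_d\subset M_{d+1}$, we obtain $\dim M_d/M_{d+1}\le p$.

If there are more than $p$ monomials of degree $d$, some nonzero form of degree $d$ maps into $M_{d+1}$. Subtracting a series of higher order gives an element of $\mathfrak p$ of order $d$. Thus

$$\binom{d+n-1}{n-1}>p\quad\Longrightarrow\quad\delta\le d. \tag{13}$$

*Item 1.* The binomial coefficient is at least $(1+d/(n-1))^{n-1}$. Apply (13) with $d=\lfloor(n-1)(p^{1/(n-1)}-1)\rfloor+1$, which is at most $(n-1)p^{1/(n-1)}$, and use (10).

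*Item 2.* If $p<n$, then (13) gives $\delta=1$, so $K=2$. If $p\ge n$, a linear form satisfying (12) annihilates the basis $\Gamma_0,\dots,\Gamma_{n-1}$. Hence $\delta\ge2$ and $K\ge3$.

*Item 3.* For $n=2$, (13) gives $\delta\le p$. A nonzero binary form of degree $d$ is a product of $d$ complex linear forms. Each has order at most one on $\Gamma$, because $\Gamma_0,\Gamma_1$ are independent. So (12) gives $\delta\ge p$.

The prime $\mathfrak p$ is nonzero and nonmaximal in the two-dimensional factorial ring $\mathbb R[[x_1,x_2]]$. Thus $\mathfrak p=(F)$ with $F$ of order $p$. Let $\varphi$ be as in the definition of $K$. By the chain rule in $s$, $\varphi\in\mathfrak p$, so $\varphi=F\varphi_1$. Then $\varphi_1\partial_iF\in\mathfrak p$ for each $i$. Some $\partial_iF$ has order $p-1$ and hence lies outside $\mathfrak p$. Therefore $\varphi_1\in\mathfrak p$, and $\varphi$ has order at least $2p$. With (10), $K=2p$.

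*Item 4.* Put $d=\lfloor(p^{1/(n-1)}-1)/2\rfloor$, so that $(2d+1)^{n-1}\le p$. If $\delta\le d$, multiply the form in (12) by a monomial to reach degree $d$. This contradicts Lemma 4. Hence $K\ge d+2>\frac12p^{1/(n-1)}$. □

## IV. Attack with Partial Information on $\mathcal N_c$

We now consider the extreme case in which the attacker uses only the states of agent $c$. Formula (7) is then unavailable.

### A. Algorithm Design

By Lemma 1, the increments of agent $c$ are described by a series $V$ in its own state, the step size, and $1/t$. We interpolate $V$ in all these variables and extract $\nabla f_c$ from its dependence on $1/t$.

Define the row vectors $\pi(\lambda)$ and $\pi_k$ by

$$\pi(\lambda)=(\lambda-1)e_c^\top(\lambda I-W)^{-1},\qquad \pi(e^s)=\sum_{k\ge0}\pi_ks^k .$$

With $J=\mathbf 1\mathbf 1^\top/N$, we have near $\lambda=1$

$$\pi(\lambda)=e_c^\top\Big[J+\sum_{k\ge1}(-1)^{k-1}(\lambda-1)^k(\Lambda^\dagger)^k\Big].$$

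The matrix $\Lambda$ has at most $N-1$ distinct nonzero eigenvalues. So every polynomial in $W$ is a linear combination of $J,\Lambda^\dagger,\dots,(\Lambda^\dagger)^{N-1}$. It follows that $\pi_0,\dots,\pi_{N-1}$ span a space containing all rows $e_c^\top W^j$. Write $(\gamma)_k=\gamma(\gamma+1)\cdots(\gamma+k-1)$, with $(\gamma)_0=1$.

> **Algorithm 2: Attack from One Agent's States ($W$ known)**
> 1. Record $\xi^t=(x_c^t,\alpha_t,1/t)$ and $y^t=(x_c^t-x_c^{t+1})/\alpha_t$.
> 2. Minimize (8) over all polynomial maps $P(x,\alpha,u)$ of degree at most $D$.
> 3. Let $P_{T,k}(x)$ be the coefficient of $u^k$ in $P_T(x,0,u)$.
> 4. Find scalars $\beta_k$ with $\sum_{k<N}\beta_k\pi_k=e_c^\top$.
>
> **Output:** $\sum_{k<N}(-1)^k\beta_kP_{T,k}/(\gamma)_k$.

### B. Convergence Analysis

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\gamma$ is irrational.*

*(a) For every $j\ge0$, the sequence $(x_c^t)$ determines the Taylor series at $x^*$ of $\sum_i(W^j)_{ci}\nabla f_i$. In particular, it determines that of $\nabla f_c$. Precisely, these series agree in any two networks that satisfy Assumptions 1 and 2, use the same step sizes, and produce this sequence, even if their graphs and weights differ.*

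*(b) If $W$ is known, each Taylor coefficient of the output of Algorithm 2 at $x^*$ converges to that of $\nabla f_c$. The error is $O(T^{-r})$ for any prescribed $r$, once $D$ is large enough.*

*Proof.* *Step 1: $V$ is determined.* Let $F(x,\alpha,u)$ be a nonzero formal series with lowest homogeneous part $F_d$. Then

$$F(\alpha X,\alpha,\alpha z)=\alpha^dF_d(\Gamma(z),1,z)+\alpha^{d+1}(\cdots).$$

The polynomial $F_d(x,1,z)$ is nonzero, so the first term is nonzero by Lemma 2. Since $\gamma$ is irrational, $[F(\alpha X,\alpha,\alpha z)]\ne0$.

Two networks with the same sequence $(x_c^t)$ have the same limit $x^*$ and the same $X$. By (2), the difference of their series $V$ vanishes along the trajectory, so it is zero. Also, Lemma 3 applies to every coefficient of $V$, with $\Xi=(X,1,z)$.

*Step 2: the part of $V$ at $\alpha=0$.* Put

$$\hat\psi=t^{-\gamma}\psi(x,0,1/t),\qquad \hat V=t^{-\gamma}V(x,0,1/t).$$

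On formal series of this form, the shift $t\mapsto t+1$ is $S=e^{\partial}$, where $\partial=d/dt$. Every power series in $\partial$ acts on them, because $\partial$ raises the order in $1/t$. At $\alpha=0$, equation (4) reads

$$(S-W)\hat\psi=\mathbf 1\hat V-t^{-\gamma}G(\mathbf 1x).$$

Apply $\pi(e^\partial)$ to both sides. The left side becomes $(S-1)\hat\psi_c=0$. Since $\pi(\lambda)\mathbf 1=1$, we obtain $\hat V=\pi(e^\partial)\,t^{-\gamma}G(\mathbf 1x)$, that is,

$$V(x,0,u)=\sum_{k\ge0}(-1)^k(\gamma)_k\,u^k\,\pi_kG(\mathbf 1x). \tag{14}$$

Together with Step 1, this proves (b).

*Step 3: unknown weights.* Fix a monomial in $x$. Its coefficient in $\pi(\lambda)G(\mathbf 1x)$ is a rational function of $\lambda$. By (14), $V$ determines the Taylor series of this function at $\lambda=1$, and hence the function itself. Its expansion at infinity follows from

$$\frac{\pi(\lambda)}{\lambda-1}=\sum_{j\ge0}\lambda^{-j-1}e_c^\top W^j,$$

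and yields the corresponding coefficient of every $e_c^\top W^jG(\mathbf 1x)$. This proves (a). □

**Corollary 1.** *Under the conditions of Theorem 3, if $f_c$ is known to be real analytic on $\mathbb R^n$, then $(x_c^t)$ determines $\nabla f_c$ everywhere, and hence the minimizer of $f_c$. If $W$ is known and the rows $e_c^\top W^j$ span $\mathbb R^N$, then $(x_c^t)$ determines the Taylor series at $x^*$ of every $\nabla f_i$.*

*Proof.* The first claim follows from Theorem 3(a) and the identity theorem. The second follows by taking linear combinations of the series in Theorem 3(a). □

## V. A Worked Example

Take $N=n=2$, $c=1$ and $w_{ij}=1/2$, with

$$f_1(x)=\tfrac12(3x_1^2+5x_2^2)+x_1+x_2,\qquad f_2(x)=\tfrac12(x_1^2+x_2^2)-x_1-x_2 .$$

Then $x^*=0$, $\bar H=\operatorname{diag}(2,3)$, $v_c=(-1,-1)$ and $b=(-1,-2)$. Equation (6) gives

$$\Gamma_0=\big(-\tfrac12,-\tfrac13\big),\qquad \Gamma_1=\gamma\big(\tfrac14,\tfrac29\big),$$

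so Assumption 3 holds. For every initial state, Theorems 1 and 2 give the following exact values. They apply to an attacker that knows $f_c$ to be smooth but does not know it to be quadratic.

| $\gamma$ | $1/2$ | $0.51$ | $3/5$ | $2/3$ | $1/\sqrt2$ | $3/4$ |
|---|---|---|---|---|---|---|
| Highest order fully determined | $1$ | $101$ | $5$ | $3$ | $\infty$ | $5$ |

In this network, (14) becomes

$$V(x,0,u)=\tfrac12(\nabla f_1+\nabla f_2)-\tfrac{\gamma u}{2}(\nabla f_1-\nabla f_2)+O(u^2).$$

For irrational $\gamma$, the first two coefficients in $u$ thus reveal the Taylor series of both gradients from the states of agent 1 alone.

## VI. Conclusion

We studied what passive multivariate interpolation extracts from DGD with step sizes $at^{-\gamma}$, $0<\gamma<1$, under Assumptions 1–3. With an irrational exponent, one agent's states determine the full Taylor series of its gradient at the optimum. With a rational exponent, the numerator controls how many derivatives an observer of the neighborhood can determine.

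These results are asymptotic. High orders require long runs and high precision, and we have not bounded the constants. The objectives that hide a derivative in Theorem 1(b) are smooth, and we do not know when they can be chosen analytic. Constant step sizes and $\gamma=1$ are not covered, because the effect of the initial state then enters the expansion.
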